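# How Expensive Can a Majority Illusion Be?

Claude

*Autonomous unpublished manuscript*

## Abstract

An agent is under majority illusion when most of its neighbours hold the minority opinion. Fioravantes et al. studied how to eliminate all illusions by relabelling as few agents as possible. We ask which networks make this repair cheapest when the minority is placed adversarially.

We answer the question asymptotically for $d$-regular networks on $n$ agents with $d\to\infty$ and $d=o(n)$. Every such network has a labelling that needs $(\frac{1-\ln 2}{2}-o(1))n\approx 0.153n$ relabellings. In a random regular network, with high probability, no labelling needs more than $(\frac{1-\ln 2}{2}+o(1))n$. The worst networks in this range need $(\frac14+o(1))n$, and they include Ramanujan graphs without 4-cycles. We obtain the sharp constants for every minority share up to one half.

The main step is a new probabilistic inequality. A Poisson law is a closest nonnegative infinitely divisible law to Bernoulli$(\rho)$ in Wasserstein distance whenever $\rho\le\frac12$.

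## 1 Introduction

People often estimate public opinion from their acquaintances. A well-placed minority can therefore look like a majority, an effect called the *majority illusion* [13]. Its occurrence has been studied in particular graph classes [18] and in random networks [19]. Its removal has been studied under edge editing [3, 8], vertex deletion [20] and relabelling [5, 9].

Fioravantes, Lahiri, Lauerbach, Sabater, Sieper and Wolf [5] introduced the relabelling problem, Eliminating Illusion. They gave hardness results, parameterised algorithms and a planar approximation scheme. In their setting the opinions are part of the input. A network, however, usually exists before the issue on which its members disagree. This suggests a different question: *how large a repair must a network be prepared for, and which networks need the least?*

If a few hubs dominate every neighbourhood, then it suffices to convert the hubs. For example, take a clique on $\sqrt n$ vertices with $\sqrt n-1$ leaves at each. Such sets are known as monopolies [17]. We consider the egalitarian case, in which all agents have the same degree $d$.

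For large $d$, relabelling slightly more than half of the minority at random is essentially enough. This is the rounding argument used for signed domination by Füredi and Mubayi [7], and it gives about $n/4$ relabellings. We know of no earlier work on how much a good choice of regular network can save.

**A related problem in probability.** Our question leads to the following one: how small can $\mathbb E|W-B|$ be if $B$ is Bernoulli and $W\ge0$ is infinitely divisible? Classical Poisson approximation [10] gives upper bounds, whereas we need an exact lower bound.

The closest lower bounds come from Samuels' conjecture, recently proved by Ling [11]; see also Fu et al. [6]. Its Poisson limit says that $\mathbb P(W\ge t)\le 1-e^{-\mathbb EW/t}$ for $t>\mathbb EW$. Our inequality contains this bound for $\mathbb EW<t\ln2$, but these tail bounds do not imply it. Indeed, the variable taking the values $1,\ 0.72,\ 0.0616$ with probabilities $0.39,\ 0.11,\ 0.5$ satisfies all of them and is at distance $0.0616$ from Bernoulli$(\frac12)$. We show that every nonnegative infinitely divisible law is at distance at least $\ln 2-\frac12\approx0.193$.

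**Our Contribution.** Let the minority have share less than $\rho\le\frac12$, and put
$$c(\rho)=\rho+\tfrac12\ln(1-\rho).$$
Assume $d\to\infty$ and $d=o(n)$. We first express the repair cost, up to $o(n)$, as an $\ell_1$ distance to a cone. We then show that the worst-case cost of every $d$-regular network lies between $(c(\rho)-o(1))n$ and $(\rho/2+o(1))n$ (Theorem 1). An explicit family of Ramanujan graphs attains the upper bound (Theorem 2). Next we prove the probabilistic inequality and show that it fails for every $\rho\in(\frac12,1)$ (Theorem 3). From it we derive our main result: random regular graphs attain the lower bound, so they are asymptotically the cheapest regular networks to repair (Theorem 4).

## 2 Preliminaries

Let $G=(V,E)$ be a simple $d$-regular graph on $n$ vertices. We identify a labelling $V\to\{0,1\}$ with the set $F$ of vertices labelled $1$. As in [5], a vertex is *under illusion* if more than half of its neighbours are labelled $1$. Let $\operatorname{ei}(G,F)$ be the least number of relabellings after which no vertex is under illusion. Changing a $0$ to a $1$ never helps.

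> **Worst-case repair cost.** For $0<\rho\le\frac12$,
> $$R_\rho(G)=\frac1n\max\{\operatorname{ei}(G,F):|F|<\rho n\}.$$

The choice $\rho=\frac12$ covers exactly the labellings allowed in [5]. The function $c$ is increasing on $[0,\frac12]$. We write
$$\delta=c(\tfrac12)=\tfrac{1-\ln2}{2}=0.153426\ldots$$

**Poisson sums.** A *Poisson sum* is a variable $W=\sum_{i=1}^r x_iN_i$, where $x_i\ge0$ and the $N_i$ are independent Poisson variables with means $\nu_i$. We call $x_i$ the *size* and $\nu_i$ the *rate* of type $i$. For $N=(N_1,\dots,N_r)$, the unit vectors $e_i$ and bounded $g$, we have the identity behind Chen's method [2]:
$$\mathbb E[N_i\,g(N)]=\nu_i\,\mathbb E\,g(N+e_i).\tag{1}$$
The total variation distance between Bernoulli$(p)$ and Poisson$(p')$ is at most $p^2+|p-p'|$ (see [10]).

**Random regular graphs.** Let $G_{n,d}$ be a uniformly random $d$-regular graph, where $nd$ is even. "With high probability" means with probability tending to $1$. We use two known facts.

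- If $d=o(n^{1/3})$, a uniform pairing of the $nd$ half-edges gives a simple graph with probability $e^{-O(d^2)}$ [14]. Conditioned on being simple, this graph is $G_{n,d}$.
- If $d/\ln n\to\infty$ and $d=o(n)$, there is a coupling in which $G(n,p)\subseteq G_{n,d}$ with high probability, for some $p=(1-o(1))d/n$. This is [4, Theorem 1], with the usual passage from a fixed number of edges to $G(n,p)$.

## 3 Connection to $\ell_1$ approximation

For $y\in\mathbb R_{\ge0}^V$, let $w_y(u)=\sum_{v\in N(u)}y_v$. The functions $w_y$ form the cone generated by the indicators of the neighbourhoods. Define
$$\operatorname{ei}^*(G,F)=\tfrac12\Big(|F|-\min_{y\ge0}\|w_y-\mathbf 1_F\|_1\Big).$$

**Lemma 1.** *If $d\ge2$, then*
$$\operatorname{ei}^*(G,F)\le\operatorname{ei}(G,F)\le\operatorname{ei}^*(G,F)+3n\sqrt{(\ln d)/d}.$$
*A solution within the upper bound can be found in polynomial time.*

*Proof.* The linear relaxation minimises $\sum_{u\in F}z_u$ over $z\in[0,1]^F$, subject to $\sum_{u\in N(v)\cap F}(1-z_u)\le d/2$ for all $v$. Give these constraints multipliers $y_v$, and note that $d\sum_vy_v=\sum_uw_y(u)$. By duality, the optimum is
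$$\max_{y\ge0}\Big(\sum_{u\in F}\min\{w_y(u),1\}-\frac12\sum_{u\in V}w_y(u)\Big).$$
This equals $\operatorname{ei}^*(G,F)$, because
$$|w-b|=w+b-2b\min\{w,1\}\qquad(w\ge0,\ b\in\{0,1\}).\tag{2}$$
The lower bound follows.

For the upper bound, take an optimal $z$ and put $\varepsilon=2\sqrt{(\ln d)/d}$. We may assume $\varepsilon<1$. Let each $u\in F$ independently keep its label with probability $(1-\varepsilon)(1-z_u)$. By Hoeffding's inequality, a given vertex is then under illusion with probability at most $e^{-\varepsilon^2d/2}=d^{-2}$. Give label $0$ to all neighbours of such vertices, charging $d$ for each of these vertices. The expected total is at most $\operatorname{ei}^*(G,F)+\varepsilon n+n/d$, which is within the bound. The method of conditional expectations makes the procedure deterministic. ∎

## 4 Repairs are expensive

The lower bound below uses the standard greedy analysis of maximum coverage [16].

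**Theorem 1.** *For every $d$-regular graph $G$ with $d\ge2$ and every $0<\rho\le\frac12$,*
$$c(\rho)-\frac{d+2}{2n}\ \le\ R_\rho(G)\ \le\ \frac\rho2+3\sqrt{\frac{\ln d}{d}}.$$

*Proof.* The upper bound follows from Lemma 1.

For any $U\subseteq V$, an average neighbourhood contains $d|U|/n$ vertices of $U$. Hence $k$ greedily chosen neighbourhoods leave at most $ne^{-kd/n}$ vertices uncovered. For $k=\lceil\frac nd\ln\frac1{1-\rho}\rceil$, their union has at least $\rho n$ vertices. Let $F$ consist of $\lceil\rho n\rceil-1$ of them. A solution leaves at most $d/2$ labels $1$ in each chosen neighbourhood. Therefore
$$\operatorname{ei}(G,F)\ge\rho n-1-kd/2\ge c(\rho)n-1-d/2.\qquad∎$$

One might expect good expansion to make repairs cheap. The next example, taken from the Erdős–Rényi polarity graph, shows that spectral expansion does not suffice.

**Theorem 2.** *Let $Q\ge4$ be a power of two, $d=Q-1$ and $n=Q(Q-1)$. There is a $d$-regular graph $G$ on $n$ vertices without 4-cycles, all of whose eigenvalues except one have absolute value at most $\sqrt{d+1}$, such that $R_\rho(G)\ge\frac\rho2-\frac1{2Q}$ for all $0<\rho\le\frac12$.*

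*Proof.* On $\mathbb F_Q^*\times\mathbb F_Q$, join $(x,y)$ to $(x',y')$ when $y+y'=xx'$. This graph is $d$-regular, and it has no loops because the characteristic is two. Two distinct vertices have one common neighbour if they differ in both coordinates, and none otherwise. So there are no 4-cycles, and the adjacency matrix satisfies
$$A^2=dI+(J_{Q-1}-I)\otimes(J_Q-I),$$
where $J$ denotes an all-ones matrix. Thus $A^2$ has the simple eigenvalue $d^2$, and its other eigenvalues lie in $\{0,1,Q\}$.

The neighbourhoods of the $Q$ vertices $(1,y)$ partition $V$. Let $F$ be the union of $\lceil\rho Q\rceil-1$ of them. At least half of each must be relabelled. ∎

## 5 A sharp Poisson inequality

**Theorem 3.** *Let $W\ge0$ be infinitely divisible. Let $B$ be a Bernoulli$(\rho)$ variable on the same probability space, where $\rho\le\frac12$. Then*
$$\mathbb E|W-B|\ \ge\ \ln\frac1{1-\rho}-\rho.$$
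*Equality holds when $W$ is Poisson and $B=\mathbf 1[W\ge1]$. For each $\rho\in(\frac12,1)$ the inequality has a counterexample.*

We consider a worst counterexample and derive first-order conditions for it. We then read these conditions along a random chain, as in Lubell's proof of Sperner's theorem [12]. This reduces the theorem to the following estimate for a single Poisson variable.

**Lemma 2.** *For $\sigma>0$, let $\pi_j=e^{-\sigma}\sigma^j/j!$, $t_k=\sum_{j\ge k}\pi_j$ and $m=\max_{j\ge1}\pi_j$. Then for all $1\le j<k$,*
$$m\,t_{k+1}\le\delta\,(t_k+m-\pi_j).$$

*Proof.* Put $I_1=(0,2]$, and $I_\ell=[\ell,\ell+1]$ for $\ell\ge2$. On $I_\ell$ we have $m=\pi_\ell$, so $m$ decreases for $\sigma\ge1$. For $\sigma\ge7$ we have $m<0.15<\delta$, and the claim is immediate.

The ratio $t_{k+1}/t_k$ is nonincreasing in $k$, since the Poisson law is log-concave. It therefore suffices to prove:

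1. $m\,t_3/t_2\le\delta$ for $\sigma\le2$;
2. $m\,t_4/t_3\le\delta$ for $2\le\sigma\le7$;
3. $m\,t_3\le\delta(t_2+m-\pi_1)$ for $2\le\sigma\le7$.

For the first two, consider
$$g(\sigma)=\frac{\pi_\ell\, t_{k+1}}{t_k}=\frac{\sigma^\ell}{\ell!}\cdot\frac{t_{k+1}}{\sum_{i\ge k}\sigma^i/i!}$$
as a function of $u=\ln\sigma$. The sum in the denominator is log-convex. The numerator $t_{k+1}=\frac1{k!}\int_{-\infty}^u e^{(k+1)v-e^v}dv$ is the distribution function of a log-concave density, so it is log-concave. Hence $\ln g$ is concave in $u$. Its tangent at $\sigma_0$ gives $g(\sigma)\le g(\sigma_0)(\sigma/\sigma_0)^s$, where
$$s=\ell-\sigma+\frac{\sigma\pi_k}{t_{k+1}}-\frac{\sigma\pi_{k-1}}{t_k}\quad\text{at }\sigma=\sigma_0.$$
One tangent per interval suffices. The values of $g(\sigma_0)$ and $s$ below are rounded.

| $\ell$ | $k$ | $\sigma_0$ | $g(\sigma_0)$ | $s$ | upper bound on $I_\ell$ |
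|---|---|---|---|---|---|
| 1 | 2 | 1.7 | 0.1488 | 0.107 | 0.152 |
| 2 | 3 | 2.5 | 0.1363 | 0.299 | 0.145 |
| 3 | 3 | 3.5 | 0.1472 | 0.177 | 0.151 |
| 4 | 3 | 4.5 | 0.1511 | 0.042 | 0.152 |
| 5 | 3 | 5.5 | 0.1501 | −0.092 | 0.152 |
| 6 | 3 | 6.5 | 0.1462 | −0.212 | 0.149 |

We turn to the third inequality. For $\sigma\ge5$ we have $m<0.176$ and $t_2-\pi_1\ge t_3$, so
$$\frac{m\,t_3}{t_2+m-\pi_1}\le\frac m{1+m}<0.15.$$
On $I_\ell$ with $\ell\in\{2,3,4\}$, the inequality says that
$$D_\ell(\sigma)=1+\ell!\,\frac{e^\sigma-1-2\sigma}{\sigma^\ell}-\frac{t_3}{\delta}\ \ge\ 0.$$
The function $D_\ell$ is convex on $I_\ell$. Indeed, $t_3'=\pi_2$ decreases there, and the second derivative of the middle term is $\ell!\,\sigma^{-\ell-2}$ times
$$e^\sigma(\sigma-\ell)^2+\ell\big(e^\sigma-\ell-1-2(\ell-1)\sigma\big)>0.$$
At $\sigma=\ell+\frac12$, the pair $(D_\ell,D_\ell')$ rounds to $(0.0051,\,0.0038)$, $(0.0881,\,0.1362)$ and $(0.2968,\,0.2555)$ for $\ell=2,3,4$. In each case $D_\ell>\frac12|D_\ell'|$, so the tangent is positive throughout $I_\ell$. ∎

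We now prove a stronger form of Theorem 3. Its extra term allows us to remove large jumps from a counterexample.

**Lemma 3.** *Let $W$ be a Poisson sum and $Z=\max\{1-W,0\}$. Let $B\in\{0,1\}$ satisfy $q=\mathbb P(B=0)\ge\frac12$, and put $\lambda=\ln(2q)$. Then*
$$\mathbb E\big[Z(\lambda+(1-\lambda)B)\big]\ge q\,(\ln2-\mathbb EW).$$

*Proof.* For sizes $x$, rates $\nu$ and $q\in[\frac12,1]$, define
$$\Gamma(x,\nu,q)=\ln2-\mathbb EW-\frac1q\min_B\mathbb E\big[Z(\lambda+(1-\lambda)B)\big],$$
where $B$ ranges over all couplings with $\mathbb P(B=0)=q$. Since $0\le\lambda<1$, the minimum is attained whenever $B$ selects an upper quantile of $W$, with ties broken arbitrarily. The function $\Gamma$ is continuous.

Suppose that $\Gamma$ is positive somewhere. Keep the number of types fixed, bound the total rate by its value at that point, and maximise $\Gamma$. Capping the sizes at $1$ leaves $Z$ unchanged and does not increase $\mathbb EW$, so the maximum is attained. Choose a maximiser with $q$ as large as possible.

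By discarding and merging types, we may assume that the rates are positive and that the sizes are positive and distinct. Some type remains, because $W=0$ gives $\Gamma=1-\frac1q+\ln\frac1q\le0$. Also $q<1$, because for $q=1$ the bound $Z\ge1-W$ gives $\Gamma\le0$.

Let $a$ be the value with $\mathbb P(W>a)<1-q\le\mathbb P(W\ge a)$. Regard $W$ as a function of the count vector $N$. Let $\Phi$ be the set of functions $\varphi$ of this vector with
$$\mathbf 1[W>a]\le\varphi\le\mathbf 1[W\ge a],\qquad\mathbb E\varphi(N)=1-q.$$
Each $\varphi\in\Phi$ describes an optimal $B$ through $\varphi(N)=\mathbb P(B=1\mid N)$. Let $\mathcal H$ be the set of functions $h$ with $\mathbf 1[W>1]\le h\le\mathbf 1[W\ge1]$. Only finitely many count vectors have $W$ below any given bound, so $\Phi$ and $\mathcal H$ are polytopes.

**Step 1: every size is smaller than $a$.** Suppose $x_i\ge a$. Write $W=W'+x_iM$, where $W'$ is obtained by lowering $\nu_i$ by a small $\eta>0$ and $M$ is an independent Poisson$(\eta)$ variable. Put $q'=qe^\eta$, $\lambda'=\lambda+\eta$ and $Z'=\max\{1-W',0\}$.

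We have $\mathbb P(W'<a)=e^\eta\,\mathbb P(W<a)\le q'$. For small $\eta$ we also have $q'\le\mathbb P(W\le a)\le\mathbb P(W'\le a)$. So there is $B'$, independent of $M$ jointly with $W'$, such that
$$\mathbf 1[W'>a]\le B'\le\mathbf 1[W'\ge a],\qquad\mathbb P(B'=0)=q'.$$
Then $B=\max\{B',\mathbf 1[M\ge1]\}$ has $\mathbb P(B=0)=q$ and selects an upper quantile of $W$, so it is optimal.

Keep only the contributions of the events $\{M=0\}$ and $\{M=1,\,B'=0\}$, using $Z\ge Z'-x_i$ on the second. This gives
$$\mathbb E\big[Z(\lambda+(1-\lambda)B)\big]\ge e^{-\eta}\,\mathbb E\big[Z'(\lambda'+(1-\lambda')B')\big]-\eta x_iq.$$
Since $\mathbb EW=\mathbb EW'+\eta x_i$, the pair $(W',q')$ is also a maximiser. This contradicts the choice of $q$.

In particular $a>0$, and every $\varphi\in\Phi$ vanishes at $0$ and at each $e_i$.

**Step 2: first-order conditions.** Fix $\varphi\in\Phi$ and write $\psi=\lambda+(1-\lambda)\varphi$. With $\nu$, $q$ and $\psi$ held fixed, our size vector minimises the convex function
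$$x\mapsto q\sum_i\nu_ix_i+\mathbb E\big[\max\{1-x\cdot N,0\}\,\psi(N)\big].$$
Near the minimiser, the expectation is a finite sum. Zero is a subgradient, so some $h\in\mathcal H$ satisfies
$$\mathbb E\big[N_i(1-h(N))\psi(N)\big]=q\nu_i\quad\text{for all }i.\tag{3}$$
By (1), the variable $(1-h(N+e_i))\,\psi(N+e_i)$ has mean $q$.

Suppose $a+x_i>1$. Then this variable vanishes when $W\ge a$. It is at most $1$ everywhere and at most $\lambda<1$ at $N=0$. Its mean is therefore less than $\mathbb P(W<a)\le q$, which is impossible. Hence
$$a+x_i\le1\quad\text{for all }i.$$
Thus $a<1$, so $\psi=1$ wherever $h>0$, and $(1-h)\psi=\psi-h$. Condition (3) is now equivalent to
$$\mathbb Eh(N+e_i)=\lambda+(1-\lambda)\,\mathbb E\varphi(N+e_i)-q\quad\text{for all }i.\tag{4}$$

Multiply (3) by $x_i$, sum over $i$, and use $Z=(1-W)(1-h)$. We obtain $q\Gamma=q\ln2-\mathbb E[\psi-h]$. Since $\Gamma>0$,
$$\mathbb Eh(N)>1-q+q\ln q.\tag{5}$$

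**Step 3: breaking ties consistently.** We claim that $\varphi$ and $h$ can be chosen so that (4) holds and
$$h(\xi+e_i)\le\varphi(\xi)\quad\text{for all count vectors }\xi\text{ and all }i.\tag{6}$$
This is automatic when $a+x_i<1$. At most one type $j$ has $a+x_j=1$, so suppose that there is one.

To $(\varphi,h)\in\Phi\times\mathcal H$, assign all pairs $(\varphi',h')\in\Phi\times\mathcal H$ such that $\varphi'$ maximises $\mathbb E\min\{\varphi'(N),h(N+e_j)\}$ and $h'$ satisfies (4) for $\varphi$. This correspondence has convex values and a closed graph. Its values are nonempty by Step 2. Kakutani's theorem gives a fixed point $(\varphi,h)$.

The function $h(\cdot+e_j)$ lies between $\mathbf 1[W>a]$ and $\mathbf 1[W\ge a]$. By (4), its mean is at most $1-q$. So some member of $\Phi$ dominates it pointwise. The maximiser $\varphi$ must then dominate it too, which proves (6).

**Step 4: a random chain.** Let $\sigma=\sum_i\nu_i$, and use the notation of Lemma 2. Let $S_k$ be the sum of the first $k$ terms of a sequence of independent vectors, each equal to $e_i$ with probability $\nu_i/\sigma$. For an independent uniform $U\in(0,1)$, put
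$$\alpha=\min\{k:\varphi(S_k)>U\},\qquad\beta=\min\{k:h(S_k)>U\}.$$
Along this chain $W$ increases strictly, so $\varphi$ and $h$ are nondecreasing. Step 1 and (6) give $2\le\alpha<\beta$.

The chain stopped at an independent Poisson$(\sigma)$ time has the law of $N$. Hence $\mathbb Eh(N)=\mathbb Et_\beta$ and $\mathbb Et_\alpha=1-q$. Taking one more step corresponds to averaging (4) with weights $\nu_i/\sigma$. Writing $\iota=\mathbb E\pi_{\alpha-1}\le m$, we obtain
$$\mathbb Et_{\beta-1}=(1-\lambda)\iota-\gamma,\qquad\text{where }\gamma=(2-\lambda)q-1.\tag{7}$$

Regard $q=e^\lambda/2$ and $\gamma$ as functions of $\lambda\in[0,\ln2]$. Then $\gamma(0)=0$ and $\gamma'=(1-\lambda)q\in[0,\frac12]$, so $0\le\gamma\le\lambda/2$. The right side of (5) equals $\delta$ at $\lambda=0$, and its derivative is $-q(\ln2-\lambda)\ge-\gamma'\ln2$. Therefore
$$\mathbb Et_\beta>\delta-\gamma\ln2.\tag{8}$$

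If $\sigma\le2$, then $m=\pi_1\le1/e$. Lemma 2 with $j=1$ and $k=\beta-1$, together with (7), gives
$$\mathbb Et_\beta\le\frac\delta m\big((1-\lambda)\iota-\gamma\big)\le\delta(1-\lambda-e\gamma)\le\delta-(2+e)\delta\gamma.$$

If $\sigma>2$, then $m\le2/e^2$. By (7) and (8), $\iota\ge\mathbb Et_\beta+\gamma>\delta$. Lemma 2 with $j=\alpha-1$ and $k=\beta-1$ gives
$$\mathbb Et_\beta\le\frac\delta m(m-\lambda\iota-\gamma)\le\delta-\frac{e^2\delta(1+2\delta)}2\,\gamma.$$

Both $(2+e)\delta$ and $e^2\delta(1+2\delta)/2$ exceed $0.72>\ln2$. In either case we contradict (8). ∎

*Proof of Theorem 3.* Put $q=1-\rho$ and $p=\ln(1/q)$. First let $W$ be a Poisson sum. Since $Z\le1$, Lemma 3 gives $\mathbb E[ZB]\ge q(p-\mathbb EW)$. Since $2q\ge1$ and $\mathbb E[ZB]\ge0$, it follows that $2\mathbb E[ZB]\ge p-\mathbb EW$. Hence
$$\mathbb E|W-B|=\mathbb EW-\rho+2\mathbb E[ZB]\ge p-\rho.$$

For general $W$, we may assume $\mathbb EW<\infty$. By the Lévy–Khintchine representation, $W$ is a constant $b\ge0$ plus the sum of the points of a Poisson process on $(0,\infty)$. Discard the points outside $[\eta,1/\eta]$, round the others down to multiples of $\eta^2$, and replace $b$ by $\eta\cdot\text{Poisson}(b/\eta)$. The resulting Poisson sums converge to $W$ in $L^1$ as $\eta\to0$, so the inequality persists.

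Finally, let $\rho\in(0,1)$, let $M$ be Poisson$(p)$, and put $B=\mathbf 1[M\ge1]$. For $\frac12\le s\le1$,
$$\mathbb E|sM-B|=p-\rho+(1-s)\,p\,(1-2\rho).$$
Taking $s=1$ gives equality. Taking $s<1$ gives a counterexample when $\rho>\frac12$. ∎

## 6 Random regular graphs are optimal

For a fixed positive integer $K$, let
$$\mathcal Y=\Big\{y\in\{0,\tfrac1K,\dots,1\}^V:\ \sum_vy_v\le2n/d\Big\}.$$
For $y\in\mathcal Y$, let $W_y=\sum_vy_vN_v$, where the $N_v$ are independent Poisson$(d/n)$ variables.

**Lemma 4.** *Let $d\to\infty$ and $d=o(n)$, and fix $K$ and $\varepsilon>0$. With high probability, $G_{n,d}$ has the following property for all $y\in\mathcal Y$. For a uniformly random vertex $u$, the laws of $\min\{w_y(u),1\}$ and $\min\{W_y,1\}$ are within total variation distance $\varepsilon$.*

*Proof.* The support $A$ of any $y\in\mathcal Y$ has at most $2Kn/d=o(n)$ vertices, so $|\mathcal Y|=e^{o(n)}$. Both laws are supported on the same $K+1$ values. It suffices to estimate, for each value, the number of vertices taking it to within $O(\eta n)$, where $\eta>0$ is an arbitrarily small constant.

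**Case $d\le n^{1/4}$.** Fix $y$. There are $L=d|A|\le2Kn$ half-edges at $A$. Let each of them propose an independent, uniformly random half-edge. Process them in order, skipping those already matched. Match each one to its proposal if that is available, and to a uniformly random available half-edge otherwise. Pairing the remaining half-edges uniformly yields a uniform pairing.

Call a step *bad* if its proposal is unavailable or lies at $A$. Given the past, this has probability at most $2L/(nd)=o(1)$. So the probability of at least $\eta n$ bad steps is at most $2^L\,o(1)^{\eta n}=e^{-\Omega(n)}$. Every skipped half-edge was matched in a bad step. Outside the exceptional event, at most $2\eta n$ half-edges at $A$ therefore miss their proposals.

Define $\tilde w$ in the same way as $w_y$, using proposals in place of partners. Then $\tilde w$ and $w_y$ differ on at most $4\eta n$ vertices. The law of each $\tilde w(u)$ is within total variation distance $L/n^2=o(1)$ of that of $W_y$. Changing one proposal changes $\tilde w$ at no more than two vertices. By the bounded differences inequality [15], each count for $\tilde w$ is within $\eta n$ of its mean, except with probability $2e^{-\eta^2n/(4K)}$.

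These exponentially small probabilities survive both the union bound over $\mathcal Y$ and the conditioning on simplicity, an event of probability $e^{-o(n)}$.

**Case $d>n^{1/4}$.** Use the coupling $G(n,p)\subseteq G_{n,d}$, and let $\tilde w_y$ denote $w_y$ computed in $G(n,p)$. With high probability, all degrees in $G(n,p)$ are $(1-o(1))d$. Then, uniformly on $\mathcal Y$,
$$\|w_y-\tilde w_y\|_1\le o(d)\sum_vy_v=o(n).$$
Both functions take values in multiples of $1/K$, so they differ on $o(n)$ vertices.

For fixed $y$, the variables $\tilde w_y(u)$ with $u\notin A$ are independent. The law of each is within total variation distance $|A|(p^2+|p-d/n|)=o(1)$ of that of $W_y$. Hoeffding's inequality and a union bound over $\mathcal Y$ complete the proof. ∎

**Theorem 4.** *Let $d\to\infty$ and $d=o(n)$, and fix $\varepsilon>0$. With high probability, every $F\subseteq V$ with $|F|\le n/2$ satisfies*
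$$\operatorname{ei}(G_{n,d},F)\le\big(c(|F|/n)+\varepsilon\big)n,$$
*and a solution of at most this size can be found in polynomial time. Consequently, for every $0<\rho\le\frac12$,*
$$\min_{G\ d\text{-regular on }n\text{ vertices}}R_\rho(G)\ \longrightarrow\ \rho+\tfrac12\ln(1-\rho),$$
*and $R_\rho(G_{n,d})$ converges in probability to the same limit.*

*Proof.* Choose $K\ge16/\varepsilon^2$, and let $G$ satisfy Lemma 4 with error $\varepsilon/4$. Given $F$, put $\theta=|F|/n$ and let $y^*\ge0$ minimise $\|w_{y^*}-\mathbf 1_F\|_1$. Comparison with $y=0$ shows that $\|w_{y^*}\|_1\le2|F|\le n$.

We sparsify $y^*$ by random rounding, as is done for mixed strategies [1]. Round its coordinates independently to adjacent multiples of $1/K$, preserving their means. The rounded value of $y^*_v$ has variance at most $y^*_v/K$. By Cauchy–Schwarz, some outcome $y$ satisfies
$$\|w_y-w_{y^*}\|_1\le\sum_u\sqrt{w_{y^*}(u)/K}\le n/\sqrt K.$$
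In particular, $d\sum_vy_v\le2n$. Capping the coordinates of $y$ at $1$ does not increase $\|w_y-\mathbf 1_F\|_1$, since every affected vertex still has $w_y\ge1$. We thus obtain $y\in\mathcal Y$ with
$$\|w_y-\mathbf 1_F\|_1\le\|w_{y^*}-\mathbf 1_F\|_1+\varepsilon n/4.$$

Let $u$ be a uniformly random vertex, and put $B=\mathbf 1_F(u)$. Couple $W_y$ with $u$ so that $\min\{W_y,1\}=\min\{w_y(u),1\}$ with probability at least $1-\varepsilon/4$. By regularity, $\mathbb EW_y=\mathbb Ew_y(u)$. Identity (2) and Theorem 3 now give
$$\frac1n\|w_y-\mathbf 1_F\|_1\ge\mathbb E|W_y-B|-\frac\varepsilon2\ge\ln\frac1{1-\theta}-\theta-\frac\varepsilon2.$$
Hence $\operatorname{ei}^*(G,F)\le(c(\theta)+3\varepsilon/8)n$, and Lemma 1 gives the first claim. The two limits follow from Theorem 1 and the monotonicity of $c$. ∎

## 7 Conclusion

For regular networks with $d\to\infty$ and $d=o(n)$, the worst-case cost of eliminating majority illusions ranges from $\frac{1-\ln2}{2}$ to $\frac14$ of the population. Random networks attain the lower end, while some Ramanujan graphs attain the upper end. Both conditions on the degree matter: complete graphs never need a repair, and in a perfect matching the whole minority must be relabelled. We leave open the optimal constant for fixed $d$, and the explicit construction of networks that attain $c(\rho)$.
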